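# A Pigeonhole Proof of Convergence for Incremental Kernel Based Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of Rieger's convergence theorem for the pivoted Cholesky decomposition, or symmetric adaptive cross approximation, of finitely smooth kernels. Among the first $n$ pivots, a fixed number lie in a cube of diameter $O(n^{-1/d})$. We choose one linear combination of their kernel translates and bound its norm from below by the triangle inequality and from above by Taylor's formula. This proves the theorem with twice the stated exponent. As an application, we derive the error estimates for the associated Bayesian inverse problem.

## 1. Introduction

The power greedy method places each new observation of a Gaussian process where the predictive variance is largest. On a finite candidate set, it coincides with the pivoted Cholesky decomposition [6] and with totally pivoted adaptive cross approximation [1]. Rieger [11, Theorem 2.1] used this connection for kernels of Sobolev smoothness $\tau$ on $\mathbb R^d$. He showed that $n$ steps approximate an $N_\infty\times N_\infty$ kernel matrix with Frobenius error $O(N_\infty n^{-\tau/d+1/2})$. Our aim is a short and complete proof of this theorem.

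The difficulty lies in the decay of the power function, which [11] quotes from Santin and Haasdonk [12]. Their proof has two stages. First, error estimates for interpolation in well-distributed points bound a Kolmogorov width. These estimates rest on stable local polynomial reproduction. Second, the comparison theorem of DeVore, Petrova and Wojtaszczyk [4] transfers the bound to the greedy points. Later proofs replace widths by entropy numbers [9, 13]. Gilles [5] gives a very short transfer step by means of determinants. It still needs a separate bound for the determinant or the singular values, which he derives for Hölder functions on a product of two intervals by local interpolation.

The closest argument to ours is due to Jeong, Townsend and Wang [8], and we owe the packing idea to them. They bound the residual through the distance between two nearby pivots. This gives rates up to $n^{-2/d}$, but does not exploit higher smoothness.

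We use a cluster of pivots instead of a pair. To this cluster we apply a form of the classical estimate for pivoting, which loses a factor of two per pivot, cf. [2, 6, 7]. Applied to all $n$ pivots, that estimate cannot give algebraic rates. The size of the cluster, however, does not depend on $n$, so the loss is only a constant. Both stages above become unnecessary, and the proof uses no interpolation error estimate, width, entropy number, eigenvalue or determinant. The decay rate of the power function is known, also without a cone condition [12, 17]. Our contribution is the proof.

Section 2 contains the main theorem, its proof and a consequence for the distribution of the points. Section 3, which is not needed for the main theorem, treats the inverse problem of [11]. Section 4 concludes.

## 2. The power greedy method and low-rank approximation

Let $\tau>d/2$ be real and put $\theta:=\tau-d/2$. We write $|\cdot|$ for the Euclidean norm and consider a real symmetric kernel

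$$
\kappa(x,y)=\Phi(x-y)=\int_{\mathbb R^d}e^{\mathrm i\omega\cdot(x-y)}\,\hat\Phi(\omega)\,d\omega
$$

such that, with constants $c_\Phi,C_\Phi>0$,

$$
c_\Phi(1+|\omega|^2)^{-\tau}\le\hat\Phi(\omega)\le C_\Phi(1+|\omega|^2)^{-\tau}. \tag{1}
$$

This is condition (11) of [11], where the sign of the exponent is misprinted. Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa$ on $\mathbb R^d$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$, and let $\kappa_x:=\kappa(\cdot,x)$. Since $(\kappa_x,\kappa_y)=\kappa(x,y)$, we have for real coefficients $c_k$

$$
\Big\|\sum_k c_k\kappa_{x_k}\Big\|^2=\int_{\mathbb R^d}\Big|\sum_k c_ke^{\mathrm i\omega\cdot x_k}\Big|^2\hat\Phi(\omega)\,d\omega. \tag{2}
$$

### 2.1. The algorithm

As in [12], on which [11] relies, the domain $\mathbb X\subset\mathbb R^d$ is bounded. We fix a cube of side length $\ell$ containing it. Let $\Upsilon\subset\mathbb X$ be any set of $N_\infty$ candidate points.

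Given $\Xi_n=\{\xi_1,\dots,\xi_n\}\subset\Upsilon$, let $V_n:=\operatorname{span}\{\kappa_{\xi_1},\dots,\kappa_{\xi_n}\}$. Let $Q_n$ be the orthogonal projection onto $V_n^\perp$, with $Q_0=\mathrm{Id}$. The *power function* is $P_{\Xi_n}(x)=\|Q_n\kappa_x\|$. The *power greedy method* chooses $\xi_{n+1}\in\Upsilon\setminus\Xi_n$ such that

$$
\|Q_n\kappa_{\xi_{n+1}}\|=p_n:=\max_{v\in\Upsilon}\|Q_n\kappa_v\|. \tag{3}
$$

Ties are broken arbitrarily. The spaces $V_n$ are nested, so $p_0\ge p_1\ge\cdots$.

Let $\psi_1,\dots,\psi_n$ be the orthonormal (Newton) basis of $V_n$ obtained by the Gram–Schmidt process. The kernel matrix and its pivoted Cholesky approximation are

$$
\boldsymbol K=\big(\kappa(v,w)\big)_{v,w\in\Upsilon},\qquad
\boldsymbol A_n=\Big(\sum_{j=1}^n\psi_j(v)\psi_j(w)\Big)_{v,w\in\Upsilon}.
$$

The projection of $\kappa_v$ onto $V_n$ is $\sum_j\psi_j(v)\psi_j$. Hence

$$
(\boldsymbol K-\boldsymbol A_n)_{v,w}=(Q_n\kappa_v,Q_n\kappa_w). \tag{4}
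$$

### 2.2. Convergence for finitely smooth kernels

**Theorem 2.1.** *There is a constant $C_P$, depending only on $d,\tau,C_\Phi$ and $\ell$, such that for all $1\le n\le N_\infty$*

$$
p_n\le C_P\,n^{-\frac\tau d+\frac12}
\qquad\text{and}\qquad
\|\boldsymbol K-\boldsymbol A_n\|_F\le C_P^2\,N_\infty\,n^{-\frac{2\tau}d+1}. \tag{5}
$$

*In particular, $\|\boldsymbol K-\boldsymbol A_n\|_F\le C_P^2N_\infty n^{-\frac\tau d+\frac12}$, which is [11, Theorem 2.1].*

*Proof.* By (4), every entry of $\boldsymbol K-\boldsymbol A_n$ has modulus at most $p_n^2$. It therefore suffices to bound $p_n$.

Let $m:=\lfloor\theta\rfloor+1$. Let $D$ be the dimension of the space of polynomials on $\mathbb R^d$ of degree less than $m$, and put $M:=D+1$. Since $p_n^2\le\Phi(0)\le C_\Phi\int(1+|\omega|^2)^{-\tau}d\omega$, we may assume $n>D$.

*Step 1: a cluster of pivots.* Let $q\ge1$ be the largest integer with $Dq^d<n$, so that $n\le D(2q)^d$. Divide the cube containing $\mathbb X$ into $q^d$ congruent cubes. One of them contains $M$ points of $\Xi_n$. Call them $x_1,\dots,x_M$, in the order in which they were selected. If $z$ is the center of this cube, then

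$$
|x_k-z|\le r:=\frac{\sqrt d\,\ell}{2q}\le\sqrt d\,\ell\,(D/n)^{1/d}.
$$

Since $M>D$, there is a nonzero $c\in\mathbb R^M$ with

$$
\sum_{k=1}^Mc_k\,\pi(x_k)=0\quad\text{for all polynomials $\pi$ of degree less than $m$.} \tag{6}
$$

Scale $c$ so that $|c_k|\le2^{-k}$ for all $k$, with equality for some $k=j$. Put $g:=\sum_kc_k\kappa_{x_k}$.

*Step 2: lower bound for $\|g\|$.* Write $x_j=\xi_{t+1}$, where $t<n$. For $k<j$, the point $x_k$ belongs to $\Xi_t$, so $Q_t\kappa_{x_k}=0$. By (3), we have $\|Q_t\kappa_{x_j}\|=p_t$ and $\|Q_t\kappa_{x_k}\|\le p_t$ for $k>j$. The triangle inequality gives

$$
\|g\|\ge\|Q_tg\|\ge\Big(2^{-j}-\sum_{k=j+1}^M2^{-k}\Big)p_t=2^{-M}p_t\ge2^{-M}p_n. \tag{7}
$$

*Step 3: upper bound for $\|g\|$.* For real $s$, the function $e^{\mathrm is}$ differs from its Taylor polynomial of degree $m-1$ by at most $|s|^m$. We apply this with $s=\omega\cdot(x_k-z)$. By (6) and $\sum_k|c_k|\le1$,

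$$
\Big|\sum_kc_ke^{\mathrm i\omega\cdot x_k}\Big|=\Big|\sum_kc_ke^{\mathrm i\omega\cdot(x_k-z)}\Big|\le\min\{1,r|\omega|\}^m.
$$

Insert this into (2), use $\hat\Phi(\omega)\le C_\Phi|\omega|^{-2\tau}$ and substitute $\eta=r\omega$. We obtain

$$
\|g\|^2\le C_1^2\,r^{2\theta},\qquad C_1^2:=C_\Phi\int_{\mathbb R^d}\min\{1,|\eta|\}^{2m}\,|\eta|^{-d-2\theta}\,d\eta. \tag{8}
$$

The integral is finite because $0<\theta<m$. Together, (7) and (8) give

$$
p_n\le2^MC_1r^\theta\le2^MC_1(\sqrt d\,\ell)^\theta\,(D/n)^{\theta/d}.\qquad\square
$$

**Remark 2.2.** The cluster need not be in general position, since any nonzero solution of (6) will do. This is why no geometric condition on $\mathbb X$ or $\Upsilon$ appears. We have also not used radiality of $\Phi$, its $C^2$ regularity or the lower bound in (1). The proof of the bound for $p_n$ applies unchanged to infinite compact sets $\Upsilon$.

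### 2.3. Distribution of the points

The fill distance of a set $Z$ in $\mathbb X$ is $h_{Z,\mathbb X}:=\sup_{x\in\mathbb X}\operatorname{dist}(x,Z)$. We bound it by the bump function argument of De Marchi, Schaback and Wendland [3]. For maximization over a whole domain, the resulting rate is known from [16].

**Corollary 2.3.** *There is a constant $C$, depending only on $d,\tau,c_\Phi,C_\Phi$ and $\ell$, such that*

$$
h_{\Xi_n,\mathbb X}\le h_{\Upsilon,\mathbb X}+Cn^{-1/d}\qquad\text{for all }1\le n\le N_\infty. \tag{9}
$$

*Proof.* With our normalization of the Fourier transform, $\mathcal H$ consists of the continuous $f\in L_2(\mathbb R^d)$ for which $\|f\|^2=\int|\hat f|^2/\hat\Phi$ is finite [15, Theorem 10.12]. Fix a smooth function $\chi$, supported in the open unit ball, with $\chi(0)=1$.

For $v\in\Upsilon\setminus\Xi_n$, put $r:=\operatorname{dist}(v,\Xi_n)\le\sqrt d\,\ell$ and $f:=\chi((\cdot-v)/r)$. By (1),

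$$
\|f\|^2\le c_\Phi^{-1}r^{-2\theta}\int_{\mathbb R^d}|\hat\chi(\eta)|^2(r^2+|\eta|^2)^\tau d\eta\le C_2^2\,r^{-2\theta}.
$$

Since $f$ vanishes on $\Xi_n$, it is orthogonal to $V_n$. Hence

$$
1=f(v)=(f,Q_n\kappa_v)\le C_2r^{-\theta}p_n,
$$

and (5) gives $r\le Cn^{-1/d}$. Every point of $\mathbb X$ lies within $h_{\Upsilon,\mathbb X}$ of a point of $\Upsilon$, so (9) follows. $\square$

**Remark 2.4.** After enlarging $C$, (9) gives

$$
h_{\Xi_n,\mathbb X}\le C\rho\,n^{-1/d},\qquad\rho:=1+n^{1/d}h_{\Upsilon,\mathbb X}\le1+N_\infty^{1/d}h_{\Upsilon,\mathbb X}. \tag{10}
$$

The last expression is independent of $n$, and it is uniformly bounded for quasi-uniform candidate sets. This gives [11, Theorem 2.2] without the loss of $\epsilon$ in the exponent.

Some dependence on $\Upsilon$ is unavoidable, even under the hypothesis $h_{\Upsilon,\mathbb X}\le h_0$ made there. Indeed, arbitrarily large candidate sets can satisfy that hypothesis and all miss one fixed small ball. Then $h_{\Xi_n,\mathbb X}$ is at least the radius of that ball for every $n$.

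## 3. Application to the inverse problem

In [11], the observation operator $\mathcal G:I^K=[-1,1]^K\to\mathbb R^N$ maps the parameters of a diffusion coefficient to point values of the solution. We work under the two hypotheses used in [11, Section 5]:

- The components $\mathcal G_k$ belong to $W_2^\sigma(I^K)$, where $\sigma>K/2$.
- The computed values $\bar y_{k,j}$ satisfy $|\bar y_{k,j}-\mathcal G_k(\xi_j)|\le\epsilon_L$, where $\epsilon_L$ is the error bound of the forward solver.

The set $\Xi_n$ is generated by (3) with $\mathbb X=I^K$, $d=K$ and $\tau=\sigma$. We put $h:=h_{\Xi_n,I^K}$ and take $\rho$ from (10).

### 3.1. Approximation of the observation operator

The reconstruction $s_k$ of $\mathcal G_k$ is the minimizer over $W_2^\sigma(I^K)$ of

$$
J_k(s):=\sum_{j=1}^n\big(s(\xi_j)-\bar y_{k,j}\big)^2+\alpha\|s\|_{W_2^\sigma(I^K)}^2,\qquad\alpha:=h^{2\sigma-K}.
$$

This is the parameter rule (40) of [11] for the data sites $\Xi_n$. Using the equivalent kernel norm in the penalty changes only constants. We need a standard sampling inequality, cf. [10], and include its proof for the cube.

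**Lemma 3.1.** *There is a constant $C=C(K,\sigma)$ such that all $f\in W_2^\sigma(I^K)$ satisfy*

$$
\|f\|_{L_2(I^K)}^2\le C\Big(h^K\sum_{j=1}^nf(\xi_j)^2+h^{2\sigma}\|f\|_{W_2^\sigma(I^K)}^2\Big).
$$

*Proof.* Let $|\cdot|_{\sigma,B}$ denote the Sobolev–Slobodeckij seminorm of order $\sigma$ on a cube $B$. Fix $0<\beta<\min\{1,\sigma-K/2\}$. On the unit cube $U$, the Sobolev embedding theorem states

$$
|f(x)-f(z)|\le C_E|x-z|^\beta\big(\|f\|_{L_2(U)}+|f|_{\sigma,U}\big).
$$

Choose $\delta\in(0,1)$ with $C_E\delta^\beta\le1/2$. Let $Z\subset U$ be finite with $h_{Z,U}\le\delta$. Taking for $z$ the point of $Z$ nearest to $x$, and using $\|f\|_{L_2(U)}\le\|f\|_{L_\infty(U)}$, we get

$$
\|f\|_{L_\infty(U)}\le2\max_Z|f|+|f|_{\sigma,U}. \tag{11}
$$

Put $\Lambda:=4\sqrt K/\delta$. If $\Lambda h>2$, the lemma is trivial. Otherwise, divide $I^K$ into congruent open cubes $B$ of side length $b\in[\Lambda h,2\Lambda h]$. Each $x\in B$ lies within $2\sqrt Kh$ of a point $x'\in B$ with $\operatorname{dist}(x',\partial B)\ge2h$. The point of $\Xi_n$ nearest to $x'$ belongs to $B$. Thus $h_{\Xi_n\cap B,B}\le3\sqrt Kh\le\delta b$, and rescaling (11) gives

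$$
\|f\|_{L_\infty(B)}\le2\max_{\Xi_n\cap B}|f|+b^{\sigma-K/2}|f|_{\sigma,B}.
$$

Now square, multiply by $b^K$ and sum over $B$, using $\sum_B|f|_{\sigma,B}^2\le|f|_{\sigma,I^K}^2$. $\square$

**Theorem 3.2.** *With a constant $C$ independent of $n$, $\Upsilon$, $\epsilon_L$ and $\mathcal G$, we have*

$$
\|\mathcal G_k-s_k\|_{L_2(I^K)}\le C\Big(\rho^{K/2}\epsilon_L+\rho^\sigma n^{-\sigma/K}\|\mathcal G_k\|_{W_2^\sigma(I^K)}\Big).
$$

*Proof.* Let $e:=\mathcal G_k-s_k$. Since $J_k(s_k)\le J_k(\mathcal G_k)$,

$$
\sum_{j=1}^ne(\xi_j)^2+\alpha\|e\|_{W_2^\sigma}^2\le2J_k(s_k)+2J_k(\mathcal G_k)\le4\big(n\epsilon_L^2+\alpha\|\mathcal G_k\|_{W_2^\sigma}^2\big).
$$

Lemma 3.1 yields $\|e\|_{L_2}^2\le C\big(nh^K\epsilon_L^2+h^{2\sigma}\|\mathcal G_k\|_{W_2^\sigma}^2\big)$. It remains to insert (10). $\square$

### 3.2. Approximation of the posterior

Let the prior $\mu_0$ have a bounded Lebesgue density on $I^K$, as is implicit in [11, Eq. (43)]. For data $\boldsymbol y\in\mathbb R^N$ and $s=(s_1,\dots,s_N)$, put

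$$
a:=e^{-|\boldsymbol y-\mathcal G|/2},\qquad\tilde a:=e^{-|\boldsymbol y-s|/2}.
$$

The posterior $\mu^{\boldsymbol y}$ and its approximation $\mu_n^{\boldsymbol y}$ are the probability measures proportional to $a^2\mu_0$ and $\tilde a^2\mu_0$. We compare them by the usual stability argument, cf. [14].

**Corollary 3.3.** *With a constant $C$ independent of $n$, $\Upsilon$ and $\epsilon_L$, the Hellinger distance satisfies*

$$
\operatorname{dist}_{\rm hell}(\mu^{\boldsymbol y},\mu_n^{\boldsymbol y})\le C\Big(\rho^{K/2}\epsilon_L+\rho^\sigma n^{-\sigma/K}\|\mathcal G\|_{W_2^\sigma(I^K;\mathbb R^N)}\Big).
$$

*Proof.* We have $|a-\tilde a|\le\frac12|\mathcal G-s|$ pointwise. Writing $\|\cdot\|_0$ for the norm of $L_2(\mu_0)$, we obtain

$$
\sqrt2\operatorname{dist}_{\rm hell}(\mu^{\boldsymbol y},\mu_n^{\boldsymbol y})
=\Big\|\frac a{\|a\|_0}-\frac{\tilde a}{\|\tilde a\|_0}\Big\|_0
\le\frac{2\|a-\tilde a\|_0}{\|a\|_0}
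\le\frac{\|\mathcal G-s\|_0}{\|a\|_0}.
$$

The denominator is positive and does not depend on the approximation. Since the density of $\mu_0$ is bounded, Theorem 3.2 bounds the numerator. $\square$

Theorem 3.2 and Corollary 3.3 imply the estimates of [11, Theorems 5.5 and 5.7], with the dependence on the candidate set made explicit as in Remark 2.4. The term containing $\sqrt n$ and the loss of $\epsilon$ in those estimates do not occur here.

## 4. Conclusion

The algebraic convergence of the pivoted Cholesky decomposition for finitely smooth kernels follows from a single cluster of pivots. The greedy rule bounds a suitably normalized combination of their kernel translates from below, and vanishing moments bound the same combination from above. The resulting constant is explicit, although the factor $2^M$ makes it large for high dimension and smoothness. The estimates for the fill distance, the observation operator and the posterior then follow by standard arguments.
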